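# A Short Proof of the Greedy Bound for $k$-Extendible Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mestre showed that the greedy algorithm is a $\frac1k$-factor approximation for finding a maximum weight independent set in a $k$-extendible system. We prove this in a few lines, for every integer $k\ge1$, all nonnegative weights and any way of breaking ties. The proof is an induction whose step is one exchange, made at the first element on which the greedy solution and a competing solution disagree. We also show that the inequality used in the induction holds for all weights only if the system is $k$-extendible.

## 1 Introduction

The usual way to prove that a greedy algorithm is optimal is to take another solution, find the first place where it departs from the greedy one, and repair it there at no loss. The purpose of this note is to show that the same argument, with nothing added, gives the approximation guarantee of the greedy algorithm on $k$-extendible systems.

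A *subset system* $(E,\mathcal L)$ consists of a finite set $E$ and a nonempty family $\mathcal L$ of subsets of $E$ that is closed under taking subsets. Members of $\mathcal L$ are *independent*. Given weights $w:E\to\mathbb R_{\ge0}$, we look for an independent set $A$ maximizing $w(A)=\sum_{e\in A}w(e)$. The algorithm Greedy scans the elements from heaviest to lightest and accepts each one that keeps the accepted set independent.

By the work of Rado [9] and Edmonds [4], Greedy is optimal for all weights exactly when the system is a matroid. Mestre [8] introduced $k$-extendible systems, which include $b$-matchings ($k=2$) and intersections of $k$ matroids. His main theorem [8, Theorem 2] says that on these systems Greedy obtains at least $\frac1k$ of the optimum.

The standard proofs take one of two routes. The first follows the run of the algorithm. Mestre attaches to each partial greedy solution its best extension, bounds the loss between consecutive extensions, and telescopes. He needs one argument to show that the displaced elements are light, and the maximality of the output to evaluate the last term. A variant, used for submodular objectives [2, 3], maintains a shrinking chain of subsets of a fixed optimum instead. The second route has two stages. Repeated exchanges show that any two maximal independent subsets of a set have sizes within a factor $k$. The theorem of Jenkyns [6] and Korte and Hausmann [7] then passes from sizes to weights, by applying this bound to every prefix of the scan order and summing by parts.

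Our proof needs no intermediate optima, no indexing of the run, and no reduction from weights to sizes. It uses a single fact about Greedy: the first element on which its output differs from another independent set belongs to the output. This fact replaces both of Mestre's arguments about the algorithm.

The ingredients have precedents. Chatziafratis, Roughgarden and Vondrák [3, Theorem 3.1] exchange at the first greedy element outside the optimum, to show that Greedy solves $k$-stable instances exactly. Feldman and Haba [5, Lemma 4.3] prove the unweighted case of our Lemma 1 by exchanges that protect the whole intersection of the two solutions. The statement of Lemma 1 is also known: it is the result of Angelidakis et al. [1, Theorem C.1] that Greedy is *$k$-certified*. (We know that result by its statement only, and our comparison does not extend to its proof.) What we contribute is the observation that the element chosen in [3] and the protected set chosen in [5] together make this inequality prove itself by induction. We also give a short converse.

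## 2 $k$-Extendible Systems

Throughout, $k$ is a positive integer. We write $A+x$ for $A\cup\{x\}$, $A-x$ for $A\setminus\{x\}$, and $A\triangle B$ for $(A\setminus B)\cup(B\setminus A)$.

**Definition 1 ([8]).** *A subset system $(E,\mathcal L)$ is $k$-extendible if, whenever $C\subseteq D\in\mathcal L$, $x\notin C$ and $C+x\in\mathcal L$, there is a set $Y\subseteq D\setminus C$ with $|Y|\le k$ and $(D\setminus Y)+x\in\mathcal L$.*

Thus room for $x$ can be made in $D$ by removing at most $k$ elements, none of them from the protected set $C$.

### 2.1 Greedy

The algorithm is as follows. The words "first" and "before" always refer to the order fixed in line 1.

```
GREEDY(E, L, w)
1  order E by nonincreasing weight, breaking ties arbitrarily
2  S ← ∅
3  for each x in this order: if S + x is independent, then S ← S + x
4  return S
```

**Theorem 1 (Mestre [8]).** *Let $(E,\mathcal L)$ be $k$-extendible, let $w:E\to\mathbb R_{\ge0}$, and let $S$ be the output of Greedy. Then $w(D)\le k\,w(S)$ for every $D\in\mathcal L$.*

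We prove the bound with the common elements left out.

**Lemma 1.** *Under the same hypotheses, every $D\in\mathcal L$ satisfies*
$$w(D\setminus S)\le k\,w(S\setminus D).\tag{1}$$

Adding $w(D\cap S)\le k\,w(D\cap S)$ to (1) gives Theorem 1, so only the lemma remains.

*Proof.* We use induction on $|S\triangle D|$. If $D=S$, both sides are zero. Otherwise let $x$ be the first element of $S\triangle D$. Everything accepted before $x$ lies in $D$. If $x$ were also in $D$, Greedy would therefore accept it, and $x$ would lie in both sets. Hence $x\in S\setminus D$.

Apply Definition 1 with $C=S\cap D$, noting that $C+x\subseteq S$ is independent. We get $Y\subseteq D\setminus S$ with $|Y|\le k$ such that $D'=(D\setminus Y)+x$ is independent. Since $x$ is a heaviest element of $S\triangle D$, we have $w(Y)\le k\,w(x)$. Passing from $D$ to $D'$ just removes $Y$ from $D\setminus S$ and $x$ from $S\setminus D$, so the induction hypothesis applies to $D'$, and
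$$w(D\setminus S)=w(D'\setminus S)+w(Y)\le k\,w(S\setminus D')+k\,w(x)=k\,w(S\setminus D).\qquad\square$$

The proof of Theorem 1 is now complete. Each of its two choices has one job. Taking $x$ first makes the displaced elements light. Protecting all of $S\cap D$, and not only the elements accepted before $x$, ensures that the exchange creates no new disagreement with $S$.

### 2.2 A Converse

Inequality (1) is the natural statement to induct on, because it characterizes the systems in question. (A different characterization, by what are called hereditary systems, appears in [3].)

**Theorem 2.** *A subset system $(E,\mathcal L)$ is $k$-extendible if and only if, for every assignment of distinct positive weights, the output $S$ of Greedy satisfies (1) for all $D\in\mathcal L$.*

*Proof.* Lemma 1 gives one direction. For the other, let $C$, $D$ and $x$ be as in Definition 1. If $x\in D$, take $Y=\emptyset$. Otherwise give the elements of $D+x$ distinct weights in $[1,1+\frac1{2k})$, with those of $C+x$ the heaviest. Give the remaining elements distinct positive weights with total less than $\frac1{2k}$.

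Greedy scans the independent set $C+x$ first and accepts all of it. So $Y=D\setminus S$ is contained in $D\setminus C$, and $(D\setminus Y)+x\subseteq S$ is independent. Finally, by (1),
$$|Y|\le w(Y)\le k\,w(S\setminus D)\le k\,w(E\setminus D)<k\left(1+\tfrac1k\right)=k+1,$$
and hence $|Y|\le k$. $\square$

For $k=1$, inequality (1) says that $w(D)\le w(S)$. Lemma 1 and Theorem 2 therefore show that Greedy is optimal for all positive weights exactly on the $1$-extendible systems. This is [8, Corollary 1], obtained here without appeal to the theorem of Rado and Edmonds.

## 3 Conclusion

The $\frac1k$ guarantee for Greedy on $k$-extendible systems follows from the classical exchange argument, provided that the common part of the two solutions is protected in the exchange and omitted from the inequality. The method reaches exactly these systems. By Theorem 2, inequality (1) fails for some weights on every other system, even where the bound of Jenkyns, Korte and Hausmann still gives the factor $\frac1k$.

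## References

1. H. Angelidakis, P. Awasthi, A. Blum, V. Chatziafratis, and C. Dan. Bilu-Linial stability, certified algorithms and the independent set problem. In *ESA*, 2019. Numbering as in arXiv:1810.08414.
2. G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.
3. V. Chatziafratis, T. Roughgarden, and J. Vondrák. Stability and recovery for independence systems. In *ESA*, 2017. Numbering as in arXiv:1705.00127.
4. J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming*, 1:127–136, 1971.
5. M. Feldman and R. Haba. Almost optimal semi-streaming maximization for $k$-extendible systems. arXiv:1906.04449, 2019.
6. T. A. Jenkyns. The efficacy of the "greedy" algorithm. In *Proc. 7th Southeastern Conference on Combinatorics, Graph Theory and Computing*, pages 341–350, 1976.
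7. B. Korte and D. Hausmann. An analysis of the greedy heuristic for independence systems. *Annals of Discrete Mathematics*, 2:65–74, 1978.
8. J. Mestre. Greedy in approximation algorithms. In *ESA*, pages 528–539, 2006.
9. R. Rado. Note on independence functions. *Proceedings of the London Mathematical Society* (3), 7:300–320, 1957.
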